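# Global Convergence of an Asynchronous Method of Multipliers without Termination Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of nodes has to minimize a sum of private nonconvex costs under private nonconvex constraints. Farina, Garulli, Giannitrapani and Notarstefano proved that their asynchronous algorithm for this problem is equivalent to an inexact method of multipliers, using bounded timers and a network-wide logic-AND. This paper obtains the equivalence without either requirement and turns it into a convergence theorem. With constant penalties and a damped multiplier step, all but $O(\varepsilon^{-2})$ cycles produce an $\varepsilon$-KKT point. Neither the parameters nor the bound depend on the wake-up order, so the relative speeds of the nodes may be unbounded. When the KKT points are nondegenerate, convergence is linear however early or late the primal descents are stopped. If moreover the nodes switch by counting their own steps, then for each wake-up order the limit is a strict local minimum for almost every admissible initial point. Two examples show that growing penalties and undamped multiplier steps can each prevent convergence to a solution.

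## 1 Introduction

In many estimation and control problems over networks, the agents must agree on a decision subject to nonconvex constraints, each known to one agent only. The agents also run at different speeds, which are seldom known when the algorithm is tuned.

In [1], Farina, Garulli, Giannitrapani and Notarstefano address this setting with the algorithm ASYMM. Its nodes descend on an augmented Lagrangian until a distributed logic-AND, which needs a bound on the graph diameter, reports that each node has met a tolerance. They then update the multipliers. The main result [1, Theorem 8] states that ASYMM is equivalent to an inexact method of multipliers with finitely many block coordinate steps per cycle. Convergence is discussed under the hypothesis that the iterates lie in a region of strong convexity, and no rate is given.

For synchronous networks with nonconvex constraints, the two-level method in [2] reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ iterations, or $O(\varepsilon^{-3})$ under an additional hypothesis. In the centralized case, $\tilde O(\varepsilon^{-3})$ gradient evaluations suffice under a regularity condition [3]. The order $\varepsilon^{-2}$ is obtained in [4, 5] for equality constraints with uniformly independent gradients, and in [6] for inequality constraints with a feasible start and strict complementarity. These three methods solve a subproblem involving all the constraints at every iteration.

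Asynchronous methods for nonconvex problems, such as [7, 8], do not treat private nonconvex constraints on a shared variable, and their stepsizes depend on a bound on the asynchrony. Parameters free of such a bound are obtained in [9] for convex problems. Avoidance of saddle points is known for coordinate descent in cyclic [10] or random [11] order, and for synchronous primal-dual methods with linear constraints [12].

This paper studies a simplified form of ASYMM, called Local Method of Multipliers (LOMM), in which two counters per node replace the logic-AND. The equivalence of [1] is shown to hold as soon as every node wakes up infinitely often (Proposition 1). The main result is that the equivalent method converges, with the order $\varepsilon^{-2}$ of unconstrained gradient descent and with constants valid for all wake-up orders (Theorem 6). The start may be infeasible, no subproblem is solved, and nothing is assumed about the iterates. Strict saddles are also avoided (Theorem 7). To the author's knowledge, no earlier guarantee for this problem is independent of a bound on the asynchrony.

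The key observation is that a sleeping node anchors the rest of the network. However many steps the other nodes take, the length of their path is controlled by the first step of each of them.

These results have a price. Regularity is required at all Fritz John points, whereas [1] requires it at local minima. One local constraint violation must be coercive, and the parameters must satisfy thresholds that depend on the problem and the graph.

Section 2 describes the set-up and Section 3 the algorithm, which is analyzed in Section 4. Section 5 contains the two examples and Section 6 concludes.

## 2 Set-up and Preliminaries

### 2.1 Distributed optimization problem

Consider a connected undirected graph on the nodes $1,\dots,N$, with $N\ge2$. Let $\mathcal N_i$ be the set of neighbors of $i$ and $d_i=|\mathcal N_i|+1$. The problem is

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h_i(x)=0,\quad g_i(x)\le0,\quad i=1,\dots,N,\tag{1}$$

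where $f_i$ and the vector functions $h_i,g_i$ are known only to node $i$. The local constraint violation is $\psi_i=\frac12\|h_i\|^2+\frac12\|\max\{0,g_i\}\|^2$.

A feasible point is *regular* if the gradients of its active constraints, equalities included, are linearly independent. It is a *Fritz John point* if

$$\sum_i\big(y_0\nabla f_i+\nabla h_i\lambda_i+\nabla g_i\mu_i\big)=0$$

for some nonzero $(y_0,\lambda,\mu)$ with $y_0\ge0$, $\mu\ge0$ and $\mu$ vanishing on the inactive constraints. It is a *KKT point* if one can take $y_0=1$. A regular Fritz John point is a KKT point with unique multipliers.

**Assumption 1.**

- (a) The data are of class $C^2$, problem (1) is feasible, and at least one $\psi_i$ is coercive.
- (b) Every Fritz John point is regular.
- (c) The number $b>0$ is such that $\sum_i\psi_i$ has no stationary point with value in $(0,b]$.

Coercivity holds if one node has a ball constraint. Condition (c) only limits how infeasible the start may be. Given (a) and (b), it holds for all small $b$, by the last step in the proof of Lemma 2. It holds for every $b$ if the $h_i$ are affine and the $g_i$ convex.

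**Assumption 2.** The nodes wake up one at a time, and each wakes up infinitely often. Messages arrive before the next awakening.

This is the model of [1] without the bounds on the timers. A *round* is a time interval in which every node wakes up at least once.

### 2.2 Second order definitions

At a KKT point, let $W$ be the Hessian of the Lagrangian of (1) and $T$ the subspace orthogonal to the active gradients. The *critical cone* consists of the directions orthogonal to the gradients of the equalities and of the inequalities with positive multiplier, and having nonpositive product with the other active gradients.

The point satisfies *second order sufficiency* if $u^\top Wu>0$ for all nonzero $u$ in the critical cone. It is then a strict local minimum. It is a *strict saddle* if all active inequalities have positive multipliers and $u^\top Wu<0$ for some $u\in T$. It is *nondegenerate* if it satisfies second order sufficiency, or if it is a strict saddle and the form $W$ is nonsingular on $T$.

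*Remark 1.* For $C^\infty$ data, Assumption 1(b) and nondegeneracy of all KKT points hold after almost every linear perturbation of the cost and constant shift of the constraints (cf. [13]). Indeed, for each set $I$ of inequalities, apply Sard's theorem to $(h,g_I)$ and to the map sending $(x,\lambda,\mu_I)$ to the Lagrangian gradient and $(h,g_I)$. The latter map also sends each hyperplane $\mu_j=0$ to a null set.

### 2.3 Equivalent formulation and augmented Lagrangian

Give node $i$ a copy $x_i$ of the variable, and set $\mathbf x=(x_1,\dots,x_N)$ and $f(\mathbf x)=\sum_if_i(x_i)$. Let $A\mathbf x$ stack the differences $x_i-x_j$ over all ordered pairs of neighbors. For a weight $\omega\ge1$, let $c(\mathbf x)$ stack $\sqrt\omega A\mathbf x$, the $h_i(x_i)$ and the $g_i(x_i)$. Its Jacobian is $J$ and its multiplier is $\theta=(\nu,\lambda,\mu)$. Node $i$ owns $\theta_i=([\nu_{ij}]_{j\in\mathcal N_i},\lambda_i,\mu_i)$.

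Let $[\cdot]_+$ take the positive part of the inequality components and leave the others unchanged. For $\rho\ge1$ define

$$\psi=\tfrac12\|[c]_+\|^2,\qquad\theta^+=[\theta+\rho c(\mathbf x)]_+,\qquad\mathcal L(\mathbf x,\theta)=f(\mathbf x)+\frac{\|\theta^+\|^2-\|\theta\|^2}{2\rho}.$$

Up to a scaling of $\nu$, this is the augmented Lagrangian of [1], with penalty $\omega\rho$ on the edges and $\rho$ on the private constraints. It is concave in $\theta$. Set

$$G=\nabla_{\mathbf x}\mathcal L=\nabla f+J^\top\theta^+,\qquad p=\rho\nabla_\theta\mathcal L=\theta^+-\theta.$$

The blocks $G_i$ and $p_i$ involve only node $i$ and its neighbors. In particular,

$$G_i=a_i(x_i,\theta)+\sqrt\omega\sum_{j\in\mathcal N_i}(\nu_{ij}-\nu_{ji})+2\omega\rho\sum_{j\in\mathcal N_i}(x_i-x_j),\tag{2}$$

where $a_i=\nabla f_i+\nabla h_i(\lambda_i+\rho h_i)+\nabla g_i\max\{0,\mu_i+\rho g_i\}$. Each scalar constraint $j$ satisfies

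$$c[j]\le p[j]/\rho,\quad\text{with equality if $j$ is an equality constraint or }\theta^+[j]>0.\tag{3}$$

Hence, if $\|G\|^2+\|p\|^2\le\varepsilon^2$, then $(\mathbf x,\theta^+)$ is an *$\varepsilon$-KKT pair*. This means that the Lagrangian gradient and $[c]_+$ have norm at most $\varepsilon$, the inequality multipliers are nonnegative, and they are positive only where $|c[j]|\le\varepsilon$.

Let $\mathcal S=\{\theta:\nu\in\operatorname{range}A\}$. Since $p\in\mathcal S$, the component of $\theta$ orthogonal to $\mathcal S$ never changes in the algorithms below. It does not affect $\mathcal L$, so the analysis takes $\theta\in\mathcal S$.

The matrix $A^\top$ maps $\operatorname{range}A$ bijectively onto the vectors whose $N$ blocks sum to zero. Therefore $G=0$ and $p=0$ hold exactly when $\mathbf x$ consists of $N$ copies of a KKT point and $\theta$ is its unique multiplier in $\mathcal S$. Such an $\mathbf x$ is also called a KKT point.

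## 3 Local Method of Multipliers

Node $i$ uses the stepsize $1/L_i$, with $L_i=4\omega\rho d_i$, and a damping factor $\beta\in(0,1]$. It counts its multiplier updates in $k_i$. It announces that it is ready for the next one by *raising its flag*, that is, by setting $r_i=k_i+1$. The counters resemble those of a synchronizer [14], but they do not limit the number of primal steps.

> **Algorithm 1 (LOMM), node $i$**
>
> **Initialization:** choose $x_i,\theta_i$, set $k_i=r_i=0$, and inform the neighbors.
>
> **AWAKE**
>
> - **If** $r_j>k_i$ for all $j\in\mathcal N_i\cup\{i\}$, run task T2: set $\theta_i\gets\theta_i+\beta p_i$ and $k_i\gets k_i+1$.
> - **Else if** $k_j=k_i$ for all $j\in\mathcal N_i$, run task T1: set $x_i\gets x_i-G_i/L_i$ and, if the flag rule says so, $r_i\gets k_i+1$.
> - Send $x_i,\nu_{ij},k_i,r_i$ to each $j\in\mathcal N_i$.
>
> **IDLE:** store the received values.

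The flag rule is arbitrary, provided that for each value of $k_i$ the flag is raised after finitely many tasks T1. Under the *counting rule* with parameter $H\ge1$, a node raises its flag at its $H$-th task T1 with the current value of $k_i$. The choice $H=1$ is allowed. A node whose flag is up keeps descending until it or a neighbor runs T2.

## 4 LOMM Analysis

The analysis first reduces LOMM to a centralized iteration. It then bounds the primal steps uniformly in the wake-up order, and derives first and second order convergence from these bounds.

### 4.1 Equivalence with an inexact Method of Multipliers

A *word* is a finite sequence of nodes. It is *complete* if it contains every node. A complete word is divided into *sweeps* by repeatedly removing the shortest complete prefix, and attaching any incomplete remainder to the last prefix removed.

> **Algorithm 2 (damped inexact MM).** For $k=0,1,\dots$, given a complete word $\sigma^k$:
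>
> 1. Starting from $\mathbf x^k$, apply $x_i\gets x_i-G_i(\mathbf x,\theta^k)/L_i$ for the successive letters $i$ of $\sigma^k$. Call the result $\mathbf x^{k+1}$.
> 2. Set $\theta^{k+1}=\theta^k+\beta p(\mathbf x^{k+1},\theta^k)$.

One iteration is a *cycle*, and $z^k=(\mathbf x^k,\theta^k)$.

**Proposition 1.** *Under Assumption 2, every node runs T2 infinitely often. The values held by the nodes after their $k$-th task T2 form the iterate $z^k$ of an instance of Algorithm 2. Under the counting rule, every word has at most $H$ sweeps, and $k$ cycles are completed within $(H+1)k$ rounds.*

*Proof.* One always has $r_i\in\{k_i,k_i+1\}$. Thus node $i$ runs T2 only when $k_j\ge k_i$ for all its neighbors, and neighboring counters differ by at most one.

Let $k=\min_ik_i$. A node with $r_i=k$ cannot run T2, and none of its neighbors can have a counter above $k$. It therefore runs T1 at every awakening until it raises its flag. Once all $r_j$ exceed $k$, every node with $k_i=k$ runs T2 at its next awakening. Hence the minimum increases in finite time, and within $H+1$ rounds under the counting rule.

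Let $\sigma^k$ list, in chronological order, the tasks T1 run by nodes whose counter is $k$. This word is finite, and it is complete because flags are raised only in T1. During each of these tasks, all neighbors have counter $k$. They hold their blocks of $\theta^k$, have finished their steps of earlier cycles, and have taken no step of later cycles. So the task coincides with the corresponding step of Algorithm 2.

Now let node $i$ run T2 with $k_i=k$. Its neighbors have taken no step of cycle $k+1$, which requires $k_i=k+1$. They will take no further step of cycle $k$, which requires $k_i=k$. Hence the update uses $\mathbf x^{k+1}$.

Finally, under the counting rule all flags are up after $H$ complete prefixes of $\sigma^k$, and no task T1 of that cycle follows. ∎

### 4.2 A bound on the Lagrangian gradient

From now on Assumption 1 is in force. The set $X=\{\psi\le b\}$ is compact, by coercivity and connectedness, and it shrinks as $\omega$ grows. Fix a product $Y$ of closed balls that contains the unit neighborhood of $X$ for $\omega=1$.

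There is $C_0\ge1$, independent of $\omega$ and $\rho$, such that on $Y$ every $a_i(\cdot,\theta)$ is bounded by $C_0\rho$ and is $C_0\rho$-Lipschitz whenever $\|\theta\|\le\rho$.

**Lemma 2.** *For all sufficiently large $\omega$, every stationary point of $\psi$ in $X$ has $\psi=0$, and every primal step from a point of $X$ with $\|\theta\|\le\rho$ has length at most one.*

*Proof.* On $X$ one has $\|A\mathbf x\|\le\sqrt{2b/\omega}$. By (2), $\|G_i\|/L_i=O(\omega^{-1/2})$ uniformly in $\rho$, which proves the second claim.

If the first claim fails, there are $\omega_l\to\infty$ and stationary points $\mathbf x^l$ with $0<\psi\le b$. A subsequence converges to $(\bar x,\dots,\bar x)$ with $\sum_i\psi_i(\bar x)\le b$. Summing the blocks of $\nabla\psi=0$ gives

$$\sum_i\nabla\psi_i(x_i^l)=0.\tag{4}$$

Hence $\bar x$ is feasible, by Assumption 1(c). The vector $y^l$ stacking the $h_i(x_i^l)$ and $\max\{0,g_i(x_i^l)\}$ is nonzero, since otherwise $A^\top A\mathbf x^l=0$ and $\psi(\mathbf x^l)=0$. Dividing (4) by $\|y^l\|$ and passing to a subsequence gives Fritz John multipliers at $\bar x$ with $y_0=0$. This contradicts Assumption 1(b). ∎

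Fix such an $\omega$, with $\omega\ge2C_0N^2$. The next lemma describes what happens while a node sleeps. Part (b) is a weighted maximum norm estimate of the kind used for asynchronous iterations in [15]. Part (a) applies the same weights to the gradients of the nodes that have already moved.

**Lemma 3.** *Consider a word, of any length, that omits at least one node.*

*(a) Let $\|\theta\|\le\rho$, and suppose the primal steps along the word stay in $Y$. Then their total length is at most $8N^3$ times the sum of the lengths of the first steps of the nodes that occur.*

*(b) Suppose that vectors $v_1,\dots,v_N$ are updated along the word by*

$$v_i\gets v_i-\frac1{L_i}\Big(2\omega\rho\sum_{j\in\mathcal N_i}(v_i-v_j)+e\Big),\qquad\|e\|\le C_0\rho\|v_i\|+\epsilon,$$

*where $e$ may change at each step. Then $\max_j\|v_j\|$ never exceeds twice its initial value plus $2N^2\epsilon/(\omega\rho)$.*

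*Proof.* Let $o$ be an omitted node, and let $\pi$ solve

$$\pi_o=N^2,\qquad\sum_{j\in\mathcal N_i}(\pi_i-\pi_j)=1\quad(i\ne o).\tag{5}$$

The solution exists by connectedness, and its minimum is attained at $o$. Summing (5) over a set $\{i:\pi_i>t\}$ with $t\ge N^2$ shows that $\pi$ changes by at most $N$ across any edge. Thus $N^2\le\pi_i\le2N^2$, and $C_0\pi_i\le\omega$.

(a) Let $s=-G_i/L_i$ be a step of node $i$. By (2), the new value of $G_i$ is $-(L_i-2\omega\rho|\mathcal N_i|)s$ plus a vector of norm at most $C_0\rho\|s\|$. So $\|G_i\|$ decreases by at least $(2\omega|\mathcal N_i|-C_0)\rho\|s\|$. Each neighboring $\|G_j\|$ increases by at most $2\omega\rho\|s\|$, and the other blocks do not change.

Consider $\Psi=\sum_{j\in I}\pi_j\|G_j\|$, where $I$ is initially empty and a node enters $I$ just before its first step. By (5), each step lowers $\Psi$ by at least

$$(2\omega-C_0\pi_i)\rho\|s\|\ge\omega\rho\|s\|.$$

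The entry of node $i$, with first step $s$, raises $\Psi$ by $\pi_iL_i\|s\|\le8N^3\omega\rho\|s\|$. Since $\Psi$ starts at zero and stays nonnegative, the claim follows.

(b) Let $E=N^{-2}\max_j\|v_j\|+\epsilon/(\omega\rho)$, evaluated initially. Then $\|v_j\|\le E\pi_j$ for all $j$. These inequalities are preserved, because by (5) the updated $v_i$ has norm at most

$$E\pi_i-\frac{2\omega\rho E-C_0\rho E\pi_i-\epsilon}{L_i}\le E\pi_i.\qquad∎$$

By (2), $G_i$ is $L_i/2$-Lipschitz in $x_i$ on $Y$. Hence a step $s$ within $Y$ lowers $\mathcal L$ by at least $\frac12L_i\|s\|^2\ge4\omega\rho\|s\|^2$.

**Corollary 4.** *Let $C_1=(2N)^{11}\omega$ and $\|\theta\|\le\rho$. Suppose that a sweep stays in $Y$, has total step length $\ell$, and lowers $\mathcal L$ by $\Delta$. Then*

$$\ell^2\le C_1\Delta/\rho,\qquad\|G\|^2\le C_1\rho\Delta,\tag{6}$$

*where the second bound holds at every iterate of the sweep, including both ends.*

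*Proof.* A sweep consists of an incomplete word, one letter, and a further incomplete, possibly empty, word. By Lemma 3(a), $\ell$ is at most $8N^3$ times the sum of the lengths of at most $2N$ distinct steps. Therefore

$$\ell^2\le128N^7\sum\|s\|^2\le\frac{32N^7\Delta}{\omega\rho}.$$

Each node $i$ moves at some time, and at that time $\|G_i\|\le L_i\ell$. By (2), $G_i$ varies by at most $L_i\ell$ during the sweep. Thus $\|G_i\|\le8N\omega\rho\ell$ throughout, which gives the second bound. ∎

### 4.3 Convergence to KKT points

The multipliers are controlled by comparing them with a function of the primal variable. This device, and the merit function used below, come from the theory of exact penalties [16, 17]. Part (c) of the next lemma is a standard type of local error bound (cf. [18]), needed here uniformly in $\rho$.

**Lemma 5.** *There are $\delta>0$, $K\ge1$ and a compactly supported $C^1$ map $\varphi:\mathbb R^{Nn}\to\mathcal S$ such that the following statements hold for $\mathbf x\in X$, $\rho\ge1/\delta$ and $\|\theta\|\le\delta\rho$.*

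*(a) $\|\theta^+-\varphi(\mathbf x)\|\le K\|G\|$.*

*(b) Given an open set $O$ containing the KKT points, $\delta$ can be reduced so that $\|G\|\ge\delta$ for $\mathbf x\notin O$.*

*(c) If $(\mathbf x^*,\theta^*)$ is a nondegenerate KKT pair and $\mathbf x$ lies in a neighborhood of $\mathbf x^*$, then*

$$\|\mathbf x-\mathbf x^*\|+\|\theta^+-\theta^*\|\le K^*(\|G\|+\|p\|/\rho).$$

*The constant $K^*$ and the neighborhood do not depend on $\rho$ or $\theta$. In particular, $\mathbf x^*$ is an isolated KKT point.*

The proof is in the Appendix. Fix $b_0\in(0,b)$ and define

$$Z_0=\{(\mathbf x,\theta):\psi(\mathbf x)\le b_0,\ \|\theta\|\le1\},\qquad R_k^2=\|G(\mathbf x^{k+1},\theta^k)\|^2+\|p(\mathbf x^{k+1},\theta^k)\|^2.$$

The set $Z_0$ allows the nodes to start at, or near, any common point with $\sum_i\psi_i<b_0$.

**Theorem 6.** *There are constants $\bar\beta,\bar C>0$, independent of the words, with the following property. Let $0<\beta\le\bar\beta$, $\rho\ge\bar C/\beta$ and $z^0\in Z_0$. Run Algorithm 2 with arbitrary complete words, possibly depending on the iterates, and suppose that one of these conditions holds:*

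- *(A) every word has at most $\rho$ sweeps;*
- *(B) every KKT point is nondegenerate.*

*Then:*

*(i) The iterates are bounded, all their limit points are KKT pairs, and*

$$\sum_{k=0}^\infty R_k^2\le\frac{b\rho^2}{\beta}.$$

*(ii) If some limit point is nondegenerate, as always happens in case (B), then $z^k$ converges to it R-linearly.*

*Proof.* **Step 1: constants.** In case (A), take $\varphi$ from Lemma 5.

In case (B), the KKT points are isolated. They form a compact set, being the Fritz John points, so there are finitely many. Around each, choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on a small open ball and supported in the neighborhood of Lemma 5(c). Take the supports disjoint, and on each replace $\varphi$ by $(1-\chi)\varphi+\chi\theta^*$. Let $O$ be the union of the balls. Reduce $\delta$ so that Lemma 5(b) holds and the balls are at least $\delta$ apart.

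In both cases, enlarge $K$ so that it bounds $\|\varphi\|$ and the Lipschitz constant of $\varphi$, and so that

$$\|\theta^+-\varphi(\mathbf x)\|\le K(\|G\|+\|p\|/\rho)\tag{7}$$

on the range of Lemma 5. Let $\Gamma\ge K$ bound $|f|$ and $\|c\|$ on $Y$. Reduce $\delta$ so that $\delta\le1$ and $3\Gamma\delta\le(b-b_0)/4$. Set

$$\kappa=\frac{8(b+2\Gamma^2)}{\delta^2},\qquad C_2=\frac{2K^2C_1}{\delta},\qquad\bar\beta=\frac1{12\kappa K^2C_1},\qquad\bar C=16\kappa C_2.$$

Then $\kappa\ge8$, $\beta\le1/4$ and $\rho\ge32\kappa K^2/\delta$. If both constructions are available, use the smaller $\bar\beta$ and the larger $\bar C$. Define

$$V(\mathbf x,\theta)=\mathcal L(\mathbf x,\theta)+\frac{\kappa}{2\rho}\|\theta-\varphi(\mathbf x)\|^2,\qquad V_k=V(z^k).$$

The function $\frac12\|[\cdot]_+\|^2$ is convex with 1-Lipschitz gradient. Expanding it at $\rho c$ gives, on $Y$,

$$|\mathcal L/\rho-\psi|\le\Gamma/\rho+\Gamma t+t^2/2,\qquad t=\|\theta\|/\rho.\tag{8}$$

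The right side is at most $(b-b_0)/4$ when $t\le\delta$. Steps 2–4 prove by induction that

$$\mathbf x^k\in X,\qquad\|\theta^k\|\le\delta\rho,\qquad V_k\le\rho(b_0+b)/2.\tag{9}$$

For $k=0$, this follows from (8) and $\kappa(1+K)^2/(2\rho^2)\le\delta$.

**Step 2: the primal phase.** Assume (9). A step from $X$ lands in $Y$ by Lemma 2, and it does not increase $\mathcal L$. Since $\mathcal L\le V_k$, (8) shows that the new point lies in $X$. Thus the whole cycle stays in $X$.

Let $\Delta_k=\mathcal L(\mathbf x^k,\theta^k)-\mathcal L(\mathbf x^{k+1},\theta^k)$ and $\zeta=\varphi(\mathbf x^{k+1})-\varphi(\mathbf x^k)$. The claim is that

$$\|G(\mathbf x^{k+1},\theta^k)\|^2\le C_1\rho\Delta_k,\qquad\|\zeta\|^2\le C_2\Delta_k.\tag{10}$$

The first bound is (6) for the last sweep. In case (A), (6) and the Cauchy–Schwarz inequality give

$$\|\mathbf x^{k+1}-\mathbf x^k\|^2\le C_1\Delta_k,\tag{11}$$

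which implies the second bound.

In case (B), consider a sweep, with length $\ell$ and decrease $\Delta$, whose ends do not lie in the same ball. Either one end lies outside $O$, where $\|G\|\ge\delta$, or $\ell\ge\delta$. In both situations (6) gives $\Delta\ge\delta^2/(C_1\rho)$, and hence

$$\ell\le\sqrt{C_1\Delta/\rho}\le C_1\Delta/\delta.$$

Consequently, every Lipschitz map $\Phi$ that is constant on each ball satisfies

$$\|\Phi(\mathbf x^{k+1})-\Phi(\mathbf x^k)\|\le\operatorname{Lip}(\Phi)\,C_1\Delta_k/\delta.\tag{12}$$

Taking $\Phi=\varphi$ and multiplying by $\|\zeta\|\le2K$ proves (10).

**Step 3: decrease of $V$.** Write $p=p(\mathbf x^{k+1},\theta^k)$ and $\xi=\theta^k+p-\varphi(\mathbf x^{k+1})$. The errors $e^k=\theta^k-\varphi(\mathbf x^k)$ satisfy

$$e^k=\xi-p+\zeta,\qquad e^{k+1}=\xi-p+\beta p.$$

Expanding both squares around $\xi-p$, and using Young's inequality and $\beta\le1/4$,

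$$\begin{aligned}\tfrac12\|e^{k+1}\|^2-\tfrac12\|e^k\|^2&\le\beta\xi^\top p-\beta(1-\tfrac\beta2)\|p\|^2+(\|\xi\|+\|p\|)\|\zeta\|\\&\le-\tfrac\beta2\|p\|^2+\tfrac98\beta\|\xi\|^2+\tfrac4\beta\|\zeta\|^2.\end{aligned}$$

By (7), (10) and $\rho\ge3K$, one has $\frac98\|\xi\|^2\le3K^2C_1\rho\Delta_k+\frac14\|p\|^2$. By concavity, the multiplier step raises $\mathcal L$ by at most $\beta\|p\|^2/\rho$. Therefore

$$\begin{aligned}V_k-V_{k+1}&\ge\Big(1-3\kappa\beta K^2C_1-\frac{4\kappa C_2}{\beta\rho}\Big)\Delta_k+\Big(\frac\kappa4-1\Big)\frac\beta\rho\|p\|^2\\&\ge\frac{\Delta_k}2+\frac\beta\rho\|p\|^2\ \ge\ \frac\beta\rho R_k^2.\end{aligned}\tag{13}$$

**Step 4: boundedness and rate.** Let $t=\|\theta^{k+1}\|/\rho$. From (8), (9), (13) and $\|e^{k+1}\|^2\ge\frac12\|\theta^{k+1}\|^2-K^2$,

$$b\ge V_{k+1}/\rho\ge(\kappa/4-1)t^2-2\Gamma^2\ge\kappa t^2/8-2\Gamma^2.$$

So $t\le\delta$, which completes the induction. Moreover $V_k\ge-\rho(b-b_0)/4$ by (8), so $V_0-\inf_kV_k\le\rho b$. Summing (13) gives the bound in (i). Since $R_k\to0$, both $G$ and $p$ vanish at every limit point.

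**Step 5: linear convergence.** Let $z^*=(\mathbf x^*,\theta^*)$ be a nondegenerate limit point. By (13), $\Delta_k\to0$.

In case (A), (11) makes the limit set of $\mathbf x^k$ connected. Since $\mathbf x^*$ is isolated, $\mathbf x^k\to\mathbf x^*$. In case (B), $\mathbf x^k$ eventually lies in $O$. Applying (12) to the cutoffs shows that it eventually stays in one ball, so again $\mathbf x^k\to\mathbf x^*$.

Lemma 5(c) now gives $\|z^{k+1}-z^*\|=O(R_k)$. Since $\nabla\mathcal L(z^*)=0$ and $\varphi(\mathbf x^*)=\theta^*$, one has $V(z)-V(z^*)=O(\|z-z^*\|^2)$. With (13), for some $C$ and all large $k$,

$$0\le V_{k+1}-V(z^*)\le C(V_k-V_{k+1}).$$

Thus $V_k-V(z^*)$ decays geometrically. By (13) so does $R_k$, and hence $\|z^k-z^*\|$. ∎

*Remark 2.* Under the counting rule with $H=1$, Proposition 1 and case (A) give an $\varepsilon$-KKT pair within $2+2b\rho^2/(\beta\varepsilon^2)$ rounds, with no second order hypothesis.

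Case (B) places no restriction on the complete words, so it covers those generated by the logic-AND of [1]. It also covers the rule that raises the flag when $\|G_i\|\le\epsilon_i^k$, for any positive tolerances. That rule is admissible because, by Step 2, the steps in a cycle are square summable, so a node that keeps moving meets its tolerance.

### 4.4 Convergence to local minima

The cycle map changes with the word, so the stable manifold argument of [10] does not apply directly. The proof below instead follows an indefinite quadratic form along pairs of trajectories, an idea used by Lewowicz [19].

**Theorem 7.** *In case (A) of Theorem 6, fix the sequence of words. Then the set of $z^0\in Z_0$ for which $\mathbf x^k$ converges to a strict saddle has Lebesgue measure zero.*

*Proof.* By Fubini's theorem it suffices to work in $\mathbb R^{Nn}\times\mathcal S$. Let $z^*$ be the KKT pair of a strict saddle. The constants below may depend on $z^*$, $\rho$ and $\beta$, but not on the word.

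**Step 1: the quadratic model.** The active inequalities have positive multipliers, so $\mathcal L$ is $C^2$ near $z^*$. For $d=(v,w)$ put

$$\mathcal L^0(d)=\tfrac12d^\top\nabla^2\mathcal L(z^*)d,\qquad Q(d)=\mathcal L^0(d)+\frac\kappa{2\rho}\|w-\varphi'(\mathbf x^*)v\|^2.$$

Let $G^0=\nabla_v\mathcal L^0$ and $p^0=\rho\nabla_w\mathcal L^0$. The function $\mathcal L^0$ is concave in $w$, and $G^0$ has the form (2) with globally $C_0\rho$-Lipschitz local terms. Since $\psi(\mathbf x^*)=0$ and $\|\theta^*\|\le K<\delta\rho$, Lemma 5(a) holds around $z^*$. Applying it at $z^*+td$, dividing by $t$ and letting $t\downarrow0$ gives

$$\|w+p^0(d)-\varphi'(\mathbf x^*)v\|\le K\|G^0(d)\|.\tag{14}$$

These properties, with $\|\varphi'(\mathbf x^*)\|\le K$, are all that was used to derive (6), (11) and (13) in case (A). Those inequalities therefore hold for the model.

Let $d'$ be the image of $d$ under one cycle of the model, and let $D=Q(d)-Q(d')\ge0$. By (11) and (13), $\|d'-d\|^2=O(D)$. Using also (6) at the start of the cycle, $\|G^0(d)\|^2+\|p^0(d)\|^2=O(D)$. For every symmetric matrix $M$ one has $|d^\top Md|=O(\|Md\|^2)$. Together with (14), this gives a constant $C$ such that

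$$\|d'-d\|^2\le C^2D,\qquad|Q(d)|\le C^2D.\tag{15}$$

Take $u\in T$ with $u^\top Wu<0$, and let $v=(u,\dots,u)$ and $\bar d=(v,\varphi'(\mathbf x^*)v)$. Near $z^*$, an active constraint contributes $\theta[j]c[j]+\frac\rho2c[j]^2$ to $\mathcal L$, and an inactive one contributes $-\theta[j]^2/(2\rho)$. The active gradients are orthogonal to $v$, so $Q(\bar d)\le\frac12u^\top Wu<0$.

**Step 2: uniform linearization.** For every $\eta>0$ there is a ball $U$ around $z^*$ with the following property. If two trajectories start a cycle in $U$ with difference $d$, then their difference $d''$ after the cycle satisfies

$$\|d''-d'\|\le\eta\|d\|.\tag{16}$$

To prove this, split the word into at most $3\rho$ incomplete words. By (2), the differences of the primal iterates obey the recursion of Lemma 3(b) with $\epsilon=O(\|d\|)$. They are therefore $O(\|d\|)$ throughout the cycle. Comparing in the same way with the constant trajectory $z^*$, all iterates of the cycle stay within a fixed multiple of the radius of $U$ from $z^*$.

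Since $G$ is $C^1$ there, the gap between these differences and the iterates of the model obeys the same recursion. It starts from zero and has $\epsilon=o(1)\|d\|$ as $U$ shrinks. Lemma 3(b) bounds this gap by $o(1)\|d\|$. The multiplier update is also $C^1$ near $z^*$, and (16) follows.

**Step 3: an invariant cone.** Let $Q_\gamma=Q+\gamma^2\|\cdot\|^2$. Choose $\gamma\in(0,1)$ such that $Q_\gamma(\bar d)<0$ and $(2\gamma+\gamma^2)C^2\le\frac12$.

Suppose $Q_\gamma(d)<0$. Then (15) gives $\gamma\|d\|\le C\sqrt D$, and

$$Q_\gamma(d')-Q_\gamma(d)\le-D+\gamma^2\big(2C\|d\|\sqrt D+C^2D\big)\le-D/2.$$

By (15) and (16), $Q_\gamma(d'')-Q_\gamma(d')=O(\eta D/\gamma^2)$. Fix $\eta$, and with it $U$, so that this term is at most $D/4$. Since $C^2D\ge-Q_\gamma(d)$,

$$Q_\gamma(d'')\le\Big(1+\frac1{4C^2}\Big)Q_\gamma(d)<0.$$

If both trajectories stayed in $U$ forever, $Q_\gamma$ of their difference would tend to $-\infty$. This is impossible, because $U$ is bounded.

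**Step 4: measure.** Fix $k_0$, and let $E$ be the set of values $z^{k_0}$ of the trajectories with $z^k\in U$ for all $k\ge k_0$. By Step 3, $Q_\gamma(z-\tilde z)\ge0$ for all $z,\tilde z$ in the closure of $E$. This closed set meets each line parallel to $\bar d$ at most once, so it is null.

Each primal step changes one block by a term that is $\frac12$-Lipschitz in that block and Lipschitz in the unchanged variables. The same holds for the multiplier step, as $\beta\le1/4$. Each step therefore has a Lipschitz inverse along the trajectories considered. Only finitely many steps precede cycle $k_0$, so the corresponding initial points form a Lipschitz image of $E$, which is null.

Countably many balls $U$ cover all strict saddle pairs. If $\mathbf x^k$ converges to a strict saddle, then $z^k$ converges to its KKT pair by Theorem 6(i), and eventually stays in one of these balls. A countable union over the balls and $k_0$ completes the proof. ∎

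**Corollary 8.** *Let Assumptions 1 and 2 hold and let all KKT points be nondegenerate. Run LOMM with the parameters of Theorem 6 and the counting rule with $H\le\rho$. For each fixed wake-up order and almost every initial point in $Z_0$, all nodes converge to the same strict local minimum of (1), R-linearly in the number of cycles.*

*Proof.* Under the counting rule, the words depend only on the wake-up order, and by Proposition 1 they satisfy (A). Theorem 6 gives linear convergence to a nondegenerate KKT point. By Theorem 7, for almost every initial point this is not a strict saddle, so it satisfies second order sufficiency. ∎

## 5 Two Examples

LOMM keeps the penalties constant and damps the multiplier step. The following examples explain these two changes.

### 5.1 Growing penalties

Run the original ASYMM on two nodes, with $f_1=f_2=x^2/2$ and no private constraints. Use the penalty rule of [1] with the constants of its simulations: a penalty is multiplied by $4$ whenever its residual exceeds $1/4$ of the previous one. In the notation of [1], start from $x_1=x_2=1$, $\nu_{12}=1$, $\nu_{21}=0$ and $\rho_{12}=\rho_{21}=1/2$. Repeat the wake-up order $1,2,2,1$.

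The primal steps of [1] are exact block minimizations here, so every positive tolerance is met at once. Each cycle consists of one step of node 1, one step of node 2, and the multiplier updates. With $\varrho_k=\rho_{12}^k+\rho_{21}^k$, induction gives $\nu_{12}^k-\nu_{21}^k=x_2^k$ and

$$x_2^{k+1}=\frac{\varrho_k^2+1}{(\varrho_k+1)^2}\,x_2^k,\qquad x_2^{k+1}-x_1^{k+1}=\frac{2x_2^k}{(\varrho_k+1)^2}.$$

If $\varrho_k=\varrho_{k-1}$, the ratio of consecutive residuals is $x_2^k/x_2^{k-1}\ge1/2$, so $\varrho_{k+1}=4\varrho_k$. Hence $\sum_k1/\varrho_k<\infty$, and both nodes converge to

$$\prod_{k\ge0}\Big(1-\frac{2\varrho_k}{(\varrho_k+1)^2}\Big)>0.$$

The only stationary point of this strongly convex problem is $0$.

At the end of the first descent, the gradient of the augmented Lagrangian has norm $1/2$, whatever the tolerances. Thus the gradient bound of [1, Lemma 9 and Proposition 10] does not hold as stated, because the local tolerances are met at different iterates. The equivalence in [1, Theorem 8] is not affected.

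### 5.2 Undamped multiplier steps

Run LOMM with $\beta=1$ on two nodes, with $f_1=f_2=0$ and the single constraint $h_1(x)=\tau x$, where $\tau>0$. Assumption 1 and condition (B) hold. Put

$$u_i=\rho\tau x_i,\qquad v=\frac{\tau(\nu_{12}-\nu_{21})}{2\sqrt\omega},\qquad s=\frac{\tau^2}{2\omega}.$$

The primal steps become

$$u_1\gets u_1-\tfrac14\big(s(\lambda+u_1)+v+u_1-u_2\big),\qquad u_2\gets u_2+\tfrac14(v+u_1-u_2),$$

and the multiplier step is $\lambda\gets\lambda+u_1$, $v\gets v+u_1-u_2$.

Let $M_m(s)$ be the matrix of a cycle whose word is $(1,2)$ repeated $m$ times. For $s>0$ the primal subproblem is a strongly convex quadratic. So, as $m\to\infty$, $M_m(s)$ tends to the map

$$P(u_1,u_2,\lambda,v)=(-\lambda,\ v-\lambda,\ 0,\ 0).$$

Direct substitution gives $PM_1(0)^2(1,1,0,0)=-2\,(1,1,0,0)$. By continuity, $M_m(s)M_1(s)^2$ has spectral radius above one when $s$ is small and $m$ is then taken large.

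Thus, for one sufficiently small $\tau$ and every choice of $\omega$ and $\rho$, some periodic flag rule produces unbounded iterates, even though the nodes simply alternate. Theorem 6 therefore fails for $\beta=1$.

## 6 Conclusions

An asynchronous method of multipliers needs neither termination detection nor bounded timers. With constant penalties and a damped multiplier step, it reaches $\varepsilon$-KKT points in $O(\varepsilon^{-2})$ cycles, uniformly over all wake-up orders. On nondegenerate problems it converges linearly and, under the counting rule, almost always to a strict local minimum.

The thresholds on the parameters are conservative. Choosing them online and allowing communication delays remain open.

## References

1. F. Farina, A. Garulli, A. Giannitrapani, G. Notarstefano, "A distributed asynchronous method of multipliers for constrained nonconvex optimization," *Automatica* 103, 243–253, 2019. Statements are numbered as in arXiv:1806.05181.
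2. K. Sun, X. A. Sun, "A two-level distributed algorithm for nonconvex constrained optimization," arXiv:1902.07654.
3. Z. Li, P.-Y. Chen, S. Liu, S. Lu, Y. Xu, "Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization," arXiv:2007.01284.
4. L. El Bourkhissi, I. Necoara, "Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints," arXiv:2301.08345.
5. B. Liu, K. Deng, Z. Wang, Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," arXiv:2608.19847.
6. L. Zhu, J. Li, "Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity," arXiv:2607.08954.
7. L. Cannelli, F. Facchinei, V. Kungurtsev, G. Scutari, "Asynchronous parallel algorithms for nonconvex optimization," *Math. Program.* 184, 2020.
8. Y. Zhou, S. Pu, "Asynchronous decentralized SGD under non-convexity: a block-coordinate descent framework," arXiv:2505.10322.
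9. X. Wu, C. Liu, S. Magnússon, M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.
10. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.
11. Z. Chen, Y. Li, Z. Li, "Randomized coordinate gradient descent almost surely escapes strict saddle points," arXiv:2508.07535.
12. M. Hong, M. Razaviyayn, J. D. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," *ICML*, 2018.
13. J. E. Spingarn, R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Math. Oper. Res.* 4, 1979.
14. B. Awerbuch, "Complexity of network synchronization," *J. ACM* 32, 1985.
15. D. P. Bertsekas, J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.
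16. T. Glad, E. Polak, "A multiplier method with automatic limitation of penalty growth," *Math. Program.* 17, 1979.
17. G. Di Pillo, L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control Optim.* 17, 1979.
18. W. W. Hager, M. S. Gowda, "Stability in the presence of degeneracy and error estimation," *Math. Program.* 85, 1999.
19. J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations* 38, 1980.

## Appendix: Proof of Lemma 5

For a feasible $\bar{\mathbf x}$, let $\mathcal S(\bar{\mathbf x})$ be the subspace of $\mathcal S$ whose components vanish on the constraints inactive at $\bar{\mathbf x}$. If $\mathbf x$ is close to $\bar{\mathbf x}$ and $\|\theta\|/\rho$ is small, then $\theta^+\in\mathcal S(\bar{\mathbf x})$.

**Near a KKT point.** The map $J(\bar{\mathbf x})^\top$ is injective on $\mathcal S(\bar{\mathbf x})$. Indeed, summing the blocks of $J^\top y=0$ and using regularity shows that the $\lambda$ and $\mu$ components of $y$ vanish. Then $A^\top\nu=0$ gives $\nu=0$.

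For nearby $\mathbf x$, the restriction of $J(\mathbf x)^\top$ to this subspace therefore has a $C^1$ left inverse $B(\mathbf x)$, and

$$\theta^++B(\mathbf x)\nabla f(\mathbf x)=B(\mathbf x)G.$$

So (a) holds locally with $\varphi=-B\nabla f$.

**Near any other point $\bar{\mathbf x}\in X$.** There is $\delta>0$ such that

$$\|G\|\ge\delta(1+\|\theta^+\|)\quad\text{whenever}\quad\|\mathbf x-\bar{\mathbf x}\|\le\delta,\quad\rho\ge1/\delta,\quad\|\theta\|\le\delta\rho.\tag{17}$$

Otherwise there are sequences with $\mathbf x^l\to\bar{\mathbf x}$, $\rho_l\to\infty$ and $\theta^l/\rho_l\to0$, whose values $y^l$ of $\theta^+$ satisfy

$$\nabla f(\mathbf x^l)+J(\mathbf x^l)^\top y^l=o(1+\|y^l\|).\tag{18}$$

Since $y^l/\rho_l\to[c(\bar{\mathbf x})]_+$, dividing (18) by $\rho_l$ gives $\nabla\psi(\bar{\mathbf x})=0$. By Lemma 2, $\bar{\mathbf x}$ is feasible.

Along a subsequence, $(1,y^l)/(1+\|y^l\|)$ tends to a nonzero $(y_0,y)$. Here $y_0\ge0$, the vector $y\in\mathcal S(\bar{\mathbf x})$ has nonnegative inequality components, and $y_0\nabla f+J^\top y=0$. The components $(y_0,\lambda,\mu)$ cannot all vanish, since that would force $\nu=0$. Summing the blocks shows that $\bar{\mathbf x}$ is a Fritz John point, and hence a KKT point. This contradiction proves (17), so (a) holds locally with $\varphi=0$.

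**Parts (a) and (b).** Cover $X$ by finitely many of the above neighborhoods, and combine the local maps with a smooth, compactly supported partition of unity. Convexity of the norm gives (a). Covering the compact set $X\setminus O$ by neighborhoods on which (17) holds gives (b). Applying (a) at a KKT pair with large $\rho$ also gives $\varphi(\mathbf x^*)=\theta^*$.

**Part (c).** Suppose the bound fails. Then there are admissible $(\mathbf x^l,\theta^l,\rho_l)$ with $\mathbf x^l\to\mathbf x^*$ and

$$\|G^l\|+\|p^l\|/\rho_l=o(t_l),\qquad t_l=\|\mathbf x^l-\mathbf x^*\|+\|y^l-\theta^*\|>0,$$

where $y^l$ again denotes $\theta^+$. By (a), $t_l=O(\|\mathbf x^l-\mathbf x^*\|)$. Along a subsequence, $(\mathbf x^l-\mathbf x^*,y^l-\theta^*)/t_l$ therefore tends to some $(v,w)$ with $v\ne0$.

By (3), $v$ is orthogonal to the gradients of the equality constraints, so $v=(u,\dots,u)$ with $u\ne0$. For an active inequality, (3) gives $\nabla c[j]^\top v\le0$, with equality if $\theta^*[j]>0$ or $w[j]\ne0$. For an inactive inequality, it gives $y^l[j]=0$ for large $l$, so $w[j]=0$. Thus $u$ lies in the critical cone and $w^\top Jv=0$.

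Expanding $G^l=o(t_l)$ gives, for every $u'\in\mathbb R^n$,

$$u'^\top Wu+w^\top J(\mathbf x^*)(u',\dots,u')=0.$$

With $u'=u$ this yields $u^\top Wu=0$, which excludes second order sufficiency. At a strict saddle one has $u\in T$, and the identity yields $u'^\top Wu=0$ for all $u'\in T$, which excludes nonsingularity. Both forms of nondegeneracy are contradicted, so the bound holds.

Applying the bound at any nearby KKT pair, with $\rho$ large, shows that $\mathbf x^*$ is isolated. ∎
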